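# How to Split the Panel: Jackknife Bias Correction in Factor-Augmented Regressions with Weak Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The split-panel jackknife corrects a factor-augmented regression by re-estimating its $r$ factors on two halves of the $N$ predictors. We ask which halves should be used. For signal eigenvalues of order $N^{\alpha_k}$, we derive an expansion that holds simultaneously for all roughly balanced splits, so the split may depend on the data. The remaining bias comes from the error covariances that the split cuts and from the mismatch between the loadings of the halves. Weakness of the factors adds no further term. Random splits correct only for error variances, and no rule that halves the panel without looking at the data is valid in general, even with strong factors and i.i.d. errors. In contrast, cutting an ordered panel at $r(r+1)/2$ places, chosen from the estimated loadings, removes the whole asymptotic bias. This correction allows $T=o(N^{4\alpha_r})$, a bound that is sharp for it, whereas the existing theory of bias correction assumes $T=O(N^{2\alpha_r})$. A valid split can also be learned when the order is unknown. If the errors are positively correlated along an expander graph, every split into equal halves can fail.

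**Keywords.** Factor model, Split-panel jackknife, Weak factors, Cross-sectional dependence, Balanced cuts.

## 1 Introduction

A factor-augmented regression relates a target variable to $r$ latent factors and $p$ observed predictors,

$$y_{t+h}=\gamma^{*\prime}f_t^*+\beta'w_t+\epsilon_{t+h},\qquad t=1,\dots,T. \tag{1}$$

The factors are recovered by principal components (PC) from a panel

$$x_{t,i}=b_i^{*\prime}f_t^*+e_{t,i},\qquad i=1,\dots,N. \tag{2}$$

In a weak factor model the $k$th signal eigenvalue is of order $N^{\alpha_k}$, where $0<\alpha_r\le\dots\le\alpha_1\le1$. Jiang, Uematsu and Yamagata (2023) single out a rotation $H$ of the factors that depends only on the signals. Our parameter is the corresponding coefficient vector $\delta^0=(\gamma^{0\prime},\beta')'$, with $\gamma^0=H^{-1}\gamma^*$.

Estimating the factors biases the least squares (LS) estimator $\hat\delta$. Bai and Ng (2006, 2023) give conditions under which the bias is negligible. Ludvigson and Ng (2011) and Gonçalves and Perron (2014, 2020) correct it for strong factors. For weak factors, Jiang, Uematsu and Yamagata (2025), henceforth JUY, and Jiang and Yamagata (2026) develop analytical and bootstrap corrections when

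$$\alpha_r>1/2,\qquad N^{1-\alpha_r}/\sqrt T\to0,\qquad \sqrt T=O(N^{\alpha_r}). \tag{3}$$

JUY also propose the jackknife $2\hat\delta-(\hat\delta_1+\hat\delta_2)/2$, where $\hat\delta_j$ uses factors extracted from one half of the series. Its attraction is that the error covariance matrix need not be estimated. Their Theorem 4 treats the first and last halves of the panel. For a common exponent $\alpha$, it states that a fraction $2-2^{\alpha}$ of the bias remains. Their computations average over random splits instead.

This paper asks how the choice of split affects the jackknife. We have three findings.

First, the remaining bias is the sum of a *cut term* and an *imbalance term* (Theorem 1). The factor $2-2^\alpha$ does not appear, so Theorem 4 of JUY needs to be amended. The expansion is uniform over splits and therefore permits choosing one from the same data.

Second, using the data is necessary. Random splitting leaves the bias from cross-sectional correlation untouched (Theorem 2). In a simple strong factor model, every data-independent rule creates a new bias of the same order as the one it removes (Theorem 3).

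Third, a well-chosen split removes the asymptotic bias completely. For an ordered panel, $r(r+1)/2$ cuts suffice (Theorem 4). The first condition in (3) can then be dropped, and the last relaxed to $\sqrt T=o(N^{2\alpha_r})$. Without a known order, a valid split can be learned even when the error covariances are individually too small to detect (Theorem 5).

The split-panel jackknife is due to Dhaene and Jochmans (2015). Fernández-Val and Weidner (2016) split the cross-section under a homogeneity assumption, and Higgins (2026) studies general subsample designs for fixed effects models. Our cut term is analogous to the conductance condition of Leung (2023) for cluster-robust inference on networks. The balancing tools are those of Hobby and Rice (1965), Beck and Fiala (1981), and Alon and Graur (2021).

Section 2 sets up the problem. Section 3 gives the expansion and studies existing splits. Section 4 constructs valid splits, and Section 5 concludes. Proofs are in the Supplementary Material.

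**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\odot$ is the entrywise product. The vector of ones is $\mathbf 1$. The constant $M$ does not depend on $N$ or $T$, and $\lesssim$ means $\le$ up to such a constant. Limits are taken as $N,T\to\infty$.

## 2 Preliminaries

### 2.1 Factor-augmented regression

With $F^0=F^*H$ and $B^0=B^*H'^{-1}$, models (1) and (2) read

$$y=Z^0\delta^0+\epsilon,\qquad X=F^0B^{0\prime}+E,\qquad Z^0=(F^0,W).$$

The rotation $H$ is defined, up to column signs, by $T^{-1}F^{0\prime}F^0=I_r$ and $B^{0\prime}B^0=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ with decreasing diagonal. The matrix $V=B^0\Lambda^{-1/2}$ has orthonormal columns. We denote its rows by $v_i'$.

The PC factors $\hat F$ are $\sqrt T$ times the leading $r$ eigenvectors of $XX'$, signed to agree with $F^0$. Put $\hat B=T^{-1}X'\hat F$, $\hat\Lambda=\hat B'\hat B$ and $\hat V=\hat B\hat\Lambda^{-1/2}$, with rows $\hat v_i'$. Regressing $y$ on $(\hat F,W)$ gives $\hat\delta$. Our benchmark is the infeasible estimator

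$$\tilde\delta=(\tilde\gamma',\tilde\beta')'=(Z^{0\prime}Z^0)^{-1}Z^{0\prime}y.$$

### 2.2 Splits and rotation matrices

A *split* is a vector $s\in\{-1,1\}^N$. Its halves are $\mathcal N_1=\{i:s_i=1\}$ and $\mathcal N_2=\{i:s_i=-1\}$, and we write $S=\operatorname{diag}(s)$. The split is *equal* if $\mathbf 1's=0$; statements about equal splits take $N$ even. Let $\hat\delta_j$ use the PC factors of $\mathcal N_j$, signed to agree with $\hat F$. The jackknife is

$$\hat\delta_{jk}(s)=2\hat\delta-\tfrac12(\hat\delta_1+\hat\delta_2).$$

The *imbalance* of a split is $A(s)=\sum_is_iv_iv_i'$. The loading Gram matrices of the two halves are

$$\tfrac12\Lambda^{1/2}\{I_r\pm A(s)\}\Lambda^{1/2}. \tag{4}$$

Let $O_1$ and $O_2$ be their orthogonal eigenvector matrices, with eigenvalues in decreasing order and positive diagonals. These are well defined when $A(s)$ is small. Half $j$ has its own signal rotation $HO_j$. We measure the discrepancy by

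$$J(s)=I_r-\tfrac12(O_1+O_2)'.$$

### 2.3 Assumptions

The dimensions $r$ and $p$ are fixed.

**Assumption 1** (Signal strength). With probability tending to one, $N^{\alpha_k}/M\le\lambda_k\le MN^{\alpha_k}$ for all $k$, $\lambda_k\ge(1+1/M)\lambda_{k+1}$ for $k<r$, and $\max_i\|b_i^0\|\le M$.

**Assumption 2** (Idiosyncratic errors).

(i) $\|E'(Z^0,\epsilon)\|_F^2=O_p(NT)$ and $\|V'E'(Z^0,\epsilon)\|_F^2=O_p(T)$.

(ii) There is a nonrandom covariance matrix $\Sigma_e=(\sigma_{ij})$ with $\|\Sigma_e\|\le M$ such that, for all unit vectors $a,b$ and all $x\ge1$,

$$\mathbb P\Big(|a'(T^{-1}E'E-\Sigma_e)b|>M\big(\sqrt{x/T}+x/T\big)\,\Big|\,B^0\Big)\le2e^{-x}.$$

**Assumption 3** (Regression). $\|\delta^0\|\le M$, $\|\epsilon\|^2=O_p(T)$, $T^{-1}Z^{0\prime}Z^0$ has a constant positive definite probability limit, and $\sqrt T(\tilde\delta-\delta^0)\xrightarrow{d}N(0,\Sigma_\delta)$.

Assumption 2 holds if $\operatorname{vec}(E)=\Psi\xi$, where $\|\Psi\|$ is bounded and $\xi$ has independent, centered, uniformly sub-Gaussian entries that are independent of $(F^*,B^*,W,\epsilon)$. Part (i) then follows from second moments, and part (ii) is the Hanson–Wright inequality (Rudelson and Vershynin, 2013). This allows heteroskedasticity and dependence in both directions. The tail condition and the bound on the loadings are stronger than the moment conditions of JUY.

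## 3 Bias Analysis

### 3.1 Bias analysis with an arbitrary split

Define

$$C_0=\Lambda^{-1}B^{0\prime}\Sigma_eB^0\Lambda^{-1},\qquad C(s)=\Lambda^{-1}B^{0\prime}(\Sigma_e-S\Sigma_eS)B^0\Lambda^{-1}.$$

The $(i,j)$ entry of $\Sigma_e-S\Sigma_eS$ is $2\sigma_{ij}$ if the split separates $i$ and $j$, and zero otherwise. Thus $C(s)$ collects the covariances that are cut.

Let $K$ be the $r\times r$ matrix with $K_{kk}=-1/2$ and $K_{lk}=\lambda_l/(\lambda_k-\lambda_l)$ for $l\ne k$. For symmetric $C$, define the linear map

$$\kappa(C)=-\binom{(K\odot C)\tilde\gamma}{0}-\big(T^{-1}Z^{0\prime}Z^0\big)^{-1}\binom{C\tilde\gamma}{0}.$$

For a nonrandom set $\mathcal S$ of splits, put

$$\rho^2=\frac{N^{1-\alpha_r}}{T}+\frac1{N^{2\alpha_r}},\qquad \Delta=\rho^2+\frac1{\sqrt{TN^{\alpha_r}}},\qquad \Delta_{\mathcal S}=\Delta+\frac{\sqrt{\log(2|\mathcal S|)}}{\sqrt T\,N^{\alpha_r}}.$$

**Theorem 1.** *Let Assumptions 1–3 hold and $\rho\to0$. Then $\hat\delta=\tilde\delta+\kappa(C_0)+O_p(\Delta)$. Moreover, there is a constant $a_0>0$ such that, uniformly over $s\in\mathcal S$ with $\|A(s)\|\le a_0$,*

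$$\hat\delta_{jk}(s)=\tilde\delta+\kappa(C(s))+\binom{J(s)\tilde\gamma}{0}+O_p\big(\rho\|A(s)\|+\Delta_{\mathcal S}\big), \tag{5}$$

*and $\|J(s)\|\lesssim\|A(s)\|^2$ with probability tending to one.*

Uniformity means that a single $O_p(1)$ variable bounds the ratio of the remainder to its rate for all these splits. Under (3), $\sqrt T\Delta_{\mathcal S}\to0$ even when $\mathcal S$ contains all $2^N$ splits. A search over splits can distort each half-panel estimator, but the leading distortions are odd in $s$ and cancel in the jackknife.

Under (3), an explicit LS bias relative to $\delta^0$ is already known. Jiang and Yamagata (2026, Theorem 1 and Remark 4) report it from a later version of JUY. Our contribution is (5).

The jackknife replaces $C_0$ by the cut matrix $C(s)$, whatever the exponents are. JUY obtain the factor $2-2^\alpha$ by substituting $N/2$ for $N$ in the rates. By (4), however, the two Gram matrices add up to $\Lambda$. A balanced split therefore halves every eigenvalue, whereas the substitution multiplies it by $2^{-\alpha}$.

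The imbalance term is present even if $E=0$. Orthogonality of $O_j$ gives

$$\tilde\gamma'J(s)\tilde\gamma=\tfrac14\|(I_r-O_1)\tilde\gamma\|^2+\tfrac14\|(I_r-O_2)\tilde\gamma\|^2\ge0.$$

Imbalance thus inflates the factor coefficients, and averaging over splits cannot cancel it.

### 3.2 Bias analysis with random splits

Let $\Sigma_{\rm off}$ be $\Sigma_e$ with its diagonal set to zero, and let $C_{\rm off}=\Lambda^{-1}B^{0\prime}\Sigma_{\rm off}B^0\Lambda^{-1}$.

**Theorem 2.** *Let Assumptions 1–3 and (3) hold. For fixed $R$, let $s^{(1)},\dots,s^{(R)}$ be uniformly distributed equal splits, independent of the model variables. Then*

$$\frac1R\sum_{j=1}^R\hat\delta_{jk}(s^{(j)})=\tilde\delta+\kappa(C_{\rm off})+\frac1R\sum_{j=1}^R\binom{J(s^{(j)})\tilde\gamma}{0}+o_p(T^{-1/2}).$$

The randomized jackknife removes the bias due to error variances and retains all the bias due to error covariances. For example, take one factor, equal loadings and $\sigma_{ij}=\theta^{|i-j|}$. The retained fraction tends to $2\theta/(1+\theta)$, which is two thirds at $\theta=1/2$. The simulations of JUY draw $V$ uniformly at random. This makes $C_{\rm off}$ negligible, so that design does not reveal the effect.

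### 3.3 Bias analysis with any data-independent split

Consider a model with two strong factors and no observed predictors. Let $F^*$ be nonrandom with $T^{-1}F^{*\prime}F^*=I_2$, let $\gamma^*\neq0$ be fixed, and let

$$b_i^*=(\sqrt{d_1},\ \sqrt{d_2}\,\zeta_i)',\qquad d_1>d_2>0. \tag{6}$$

The fair random signs $\zeta_i$, the errors $e_{t,i}\sim N(0,\sigma^2)$ and the disturbances $\epsilon_{t+h}\sim N(0,1)$ are all independent. Assumptions 1–3 hold.

**Theorem 3.** *In model (6), let $\sqrt T/N\to c\in(0,\infty)$. Let $\pi$ be any probability distribution on equal splits, chosen independently of the model variables, and put $\hat\gamma_\pi=\sum_s\pi(s)\hat\gamma_{jk}(s)$. Then*

$$\sqrt T(\hat\gamma_\pi-\gamma^0)=\frac{F^{*\prime}\epsilon}{\sqrt T}+\frac{c\,d_1d_2}{2(d_1-d_2)^2}\,\Omega\,\gamma^*+o_p(1),\qquad \Omega=\frac1N\sum_s\pi(s)(s'\zeta)^2.$$

*The variable $\Omega$ is independent of $\epsilon$, has mean one, and satisfies $\mathbb P(\Omega\ge1/2)\ge1/12$. For a single split, $\Omega\xrightarrow{d}\chi_1^2$. For the average over a fixed number $R$ of independent uniform splits, $\Omega\xrightarrow{d}\chi_R^2/R$.*

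With the first and last halves of the panel, the limit is therefore neither centered nor normal. The proof of Theorem 4 in JUY assumes that the half-panel rotations have the same probability limit as $H$. That holds here, but their average discrepancy from $H$ is not $o_p(T^{-1/2})$.

By Theorem 1, the asymptotic LS bias in this model is $-\tfrac12c\sigma^2\operatorname{diag}(d_1,d_2)^{-1}\gamma^*$. For small $\sigma$, the jackknife increases the bias.

## 4 Bias Analysis After Balancing

Expansion (5) calls for a split that cuts little covariance and has imbalance $o_p(T^{-1/4})$. We estimate the imbalance by

$$\hat A(s)=\sum_is_i\hat v_i\hat v_i'.$$

This symmetric matrix has $q=r(r+1)/2$ distinct entries.

### 4.1 Ordered panels

**Assumption 4** (Known order). For $i\ne j$, $|\sigma_{ij}|\le\tau_{|i-j|}$, where $(\tau_l)_{l\ge1}$ is a fixed summable sequence.

No homogeneity along the panel is required. A factor may, for instance, load only on the first few sectors.

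Let $\hat s$ minimize $\|\hat A(s)\|$ over the splits with at most $q$ sign changes. In words, we cut the list of series in at most $q$ places and assign the pieces alternately to the two halves.

**Theorem 4.** *Let Assumptions 1–4 hold and $\rho\to0$. Then*

$$\hat\delta_{jk}(\hat s)-\tilde\delta=O_p\Big(\Delta+N^{-2\alpha_r}\sum_{l\ge1}\tau_l\min\{l,N^{\alpha_r}\}\Big). \tag{7}$$

*Consequently $\sqrt T(\hat\delta_{jk}(\hat s)-\delta^0)\xrightarrow{d}N(0,\Sigma_\delta)$ if $N^{1-\alpha_r}/\sqrt T\to0$ and either*

*(a) $\sqrt T=O(N^{\alpha_r})$, or*

*(b) $\sqrt T=o(N^{2\alpha_r})$ and $\sum_ll\tau_l<\infty$.*

The estimator needs no covariance estimate, bandwidth or knowledge of the exponents. Case (a) contains the whole range (3). Case (b) allows the LS bias to be of larger order than the standard error. It covers

$$N^{2-2\alpha_r}\ll T\ll N^{4\alpha_r},$$

which is nonempty for every $\alpha_r>1/3$. For strong factors it extends $T=O(N^2)$ to $T=o(N^4)$. The gap $\alpha_1-\alpha_r$ is unrestricted.

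Fewer than $q$ cuts cannot balance every panel. Suppose the panel consists of $q$ equally long stretches with constant loadings whose outer products are linearly independent. Then $A(s)\to0$ forces a cut inside each stretch.

The upper bound on $T$ cannot be relaxed either, even when the cut and imbalance are exactly zero.

**Proposition 1.** *Let $r=1$, $p=0$ and $b_i^0=1$, and let Assumption 3 hold. Let the $e_{t,i}$ be i.i.d. $N(0,1)$ and independent of $(F^0,\epsilon)$. For any nonrandom equal split,*

$$\hat\gamma_{jk}(s)=\tilde\gamma\Big\{1-\frac3{4N^2}+O(N^{-3})\Big\}+o_p(T^{-1/2}).$$

Finding $\hat s$ by enumeration takes $O(N^q)$ evaluations. The following bisection, in the manner of Alon and Graur (2021), is much faster. It maintains numbers $x_i\in[-1,1]$ that are constant on intervals and satisfy $\sum_ix_i\hat v_i\hat v_i'=0$. Call an interval *open* if its value is not $\pm1$.

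1. Start with the single interval $\{1,\dots,N\}$ and value zero.
2. Bisect each open interval that has more than one element.
3. While more than $q$ intervals are open, move their values along a nonzero solution of the $q$ homogeneous balance equations until one value reaches $\pm1$.
4. Repeat steps 2 and 3 until all open intervals are single series. Round these to the nearest sign.

The result has at most $q\lceil\log_2N\rceil$ cuts. The limit in Theorem 4 holds for this split too, provided the rate in (b) is replaced by $\sqrt T\log N=o(N^{2\alpha_r})$.

### 4.2 Panels with unknown order

Let $a_T=T^{-1/4}/\log T$.

**Assumption 5** (Hidden groups). There is an unknown partition of the series into groups $g$ such that

$$\max_g\sum_{i\in g}\|v_i\|^2=o_p(a_T),\qquad \sum_{i,j\text{ in different groups}}|\sigma_{ij}|\,\|v_i\|\,\|v_j\|=o_p(1).$$

Write $\Gamma(s)=V'S\Sigma_eSV$, so that

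$$C(s)=\Lambda^{-1/2}\{\Gamma(\mathbf 1)-\Gamma(s)\}\Lambda^{-1/2}. \tag{8}$$

With residuals $\hat E=X-\hat F\hat B'$, the sample analogue is $\hat\Gamma(s)=T^{-1}\hat V'S\hat E'\hat ES\hat V$. It cannot be used directly in (8), because $\hat\Gamma(\mathbf 1)=0$ identically.

There is an indirect check. If $s$ cuts no covariance, then $\Gamma(u\odot s)=\Gamma(u)$ for every split $u$. Both sides can be estimated when $u$ and $u\odot s$ are balanced. Accordingly, let $\mathcal B=\{s:\|\hat A(s)\|\le a_T\}$, and let $\check s\in\mathcal B$ minimize

$$D(s)=\max\big\{\|\hat\Gamma(u)-\hat\Gamma(u\odot s)\|:\ u\in\mathcal B,\ u\odot s\in\mathcal B\big\}.$$

The sets involved are nonempty with probability tending to one. Otherwise $\check s$ may be defined arbitrarily.

**Theorem 5.** *Let Assumptions 1–3 and 5 hold, with $\alpha_r>1/2$ and $\sqrt TN^{-\alpha_r}\to c\in(0,\infty)$. Then $\hat\delta_{jk}(\check s)=\tilde\delta+o_p(T^{-1/2})$, and hence*

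$$\sqrt T(\hat\delta_{jk}(\check s)-\delta^0)\xrightarrow{d}N(0,\Sigma_\delta).$$

*Under the other conditions, Assumption 5 holds whenever Assumption 4 holds for some unknown ordering of the series.*

Assumption 5 imposes no sparsity within groups. If $\|v_i\|^2\lesssim1/N$, the groups may have any size $m=o(Na_T)$. For $\alpha_r<2/3$ this permits $m\gg\sqrt T$. Within-group covariances of order $1/m$ can then account for a fixed share of the bias, although each is far below its sampling error $T^{-1/2}$. Such covariances lie below the thresholds used in the POET estimator of Fan, Liao and Mincheva (2013), on which the analytical correction of JUY builds.

### 4.3 When no split works

Some restriction on the geometry of the dependence is needed.

**Corollary 1.** *Let Assumptions 1–3 and (3) hold, with $r=1$, equal loadings and $\mathbf 1'\Sigma_e\mathbf 1>0$. Uniformly over equal splits,*

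$$\hat\delta_{jk}(s)=\tilde\delta+\Big(1-\frac{s'\Sigma_es}{\mathbf 1'\Sigma_e\mathbf 1}\Big)\kappa(C_0)+o_p(T^{-1/2}).$$

*Suppose $\Sigma_e=I_N+\theta\mathcal G$, where $0<\theta<1$ and $\mathcal G$ is the adjacency matrix of a regular graph divided by its degree. If the second largest eigenvalue of $\mathcal G$ is at most $1-g_0$, every equal split retains at least the fraction $\theta g_0/(1+\theta)$ of the LS bias.*

With equal loadings and nonnegative covariances, the best equal split is thus a minimum bisection of the covariance graph. On a bounded-degree expander, no equal split succeeds even if $\Sigma_e$ is known. That matrix is sparse, so the jackknife and corrections based on thresholding are complementary.

## 5 Conclusion

The bias of the split-panel jackknife depends on how the panel is split. A good split keeps correlated series together and gives the two halves the same loading Gram matrix. Randomization fails the first requirement and can meet the second too imprecisely. A split chosen from the estimated loadings can meet both. It then gives the infeasible limiting distribution over a wider range of $(N,T,\alpha_r)$ than (3).

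The results are asymptotic, and we have not examined finite-sample performance. The search in Theorem 5 is exhaustive, and an efficient version remains open. We have also kept the condition $N^{1-\alpha_r}/\sqrt T\to0$. Splitting the time dimension as well may relax it.

---

# Supplementary Material

We work on the event in Assumption 1. There $\sum_i\|v_i\|^2=r$ and $\max_i\|v_i\|^2\lesssim N^{-\alpha_r}\le\rho$. Applying Assumption 2(ii) to a $1/4$-net of the unit sphere with at most $9^N$ points gives

$$\|T^{-1}E'E-\Sigma_e\|=O_p\big(\sqrt{N/T}+N/T\big). \tag{A.1}$$

Put $U=T^{-1/2}F^0$ and $Q=T^{-1/2}(F^0,W,y)$, so that $\|Q\|=O_p(1)$. When $\rho\to0$, (A.1) and Assumption 2(i) yield

$$\frac{\|E\|^2}{T\lambda_r}=O_p(\rho),\qquad \frac{\|E'Q\|}{\sqrt{T\lambda_r}}=O_p(\rho),\qquad \|Q'EV\|=O_p(1). \tag{A.2}$$

## A Proofs of results in Section 3

**Lemma A.1.** *Let $Y$ be positive semidefinite of rank $r$, with eigenvalues $\mu_1>\dots>\mu_r>\mu_{r+1}=0$ whose successive gaps are at least $g>0$. Let $\check u_k$ be its unit eigenvectors. Suppose $\|L\|^2\le g/4$, and let $\hat u_k$ be the $k$th unit eigenvector of $Y+LL'$, with $\hat u_k'\check u_k\ge0$. If $\|a\|\le1$, $\|L'a\|\le\varrho$ and $\max_{l\le r}\|L'\check u_l\|\le\varrho$, then*

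$$|a'(\hat u_k-\check u_k)|\lesssim\varrho^2,\qquad k\le r,$$

*with a constant depending only on $g$ and $r$.*

*Proof.* On the circle $|z-\mu_k|=g/2$, the resolvent $\mathcal R=(zI-Y)^{-1}$ has norm at most $2/g$. Hence $\|L'\mathcal RL\|\le1/2$. Also,

$$\mathcal Ra=z^{-1}a+\sum_{l\le r}\{(z-\mu_l)^{-1}-z^{-1}\}(\check u_l'a)\check u_l,$$

so $\|L'\mathcal Ra\|\lesssim\varrho$. The same holds with $\check u_k$ in place of $a$. The Woodbury identity gives

$$a'\{(zI-Y-LL')^{-1}-\mathcal R\}\check u_k=a'\mathcal RL(I-L'\mathcal RL)^{-1}L'\mathcal R\check u_k=O(\varrho^2).$$

By Weyl's inequality, the circle encloses exactly the $k$th eigenvalue of each matrix. Integrating over it yields

$$(a'\hat u_k)(\hat u_k'\check u_k)=a'\check u_k+O(\varrho^2).$$

Taking $a=\check u_k$ shows that $0\le1-\hat u_k'\check u_k\le1-(\hat u_k'\check u_k)^2\lesssim\varrho^2$. The claim follows. ∎

The next lemma shows that the PC normalization is smooth, uniformly in the ratios of the eigenvalues.

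**Lemma A.2.** *There is $a_1>0$, depending only on $r$ and $M$, with the following property. For symmetric $A,\Theta$ of norm at most $a_1$, there are smooth functions $O(A,\Theta)\in\mathbb R^{r\times r}$ and $\nu_k(A,\Theta)\in\mathbb R$ such that*

$$O'(I+\Theta)O=I,\qquad \Lambda^{1/2}(I+A)\Lambda^{1/2}(I+\Theta)O=O\operatorname{diag}(\nu_k^2\lambda_k).$$

*They satisfy $O(0,0)=I$, $\nu_k^2\ge1/2$ and $\nu_k^2\lambda_k\ge\{1+1/(2M)\}\nu_{k+1}^2\lambda_{k+1}$. The first two derivatives of $O$ are bounded by constants depending only on $r$ and $M$. The derivative of $O$ in $\Theta$ at $(0,0)$ is $\Theta\mapsto K\odot\Theta$.*

*Proof.* Fix $k$ and set $\omega_l=\sqrt{\lambda_l}/(\sqrt{\lambda_k}+\sqrt{\lambda_l})\in[0,1]$. Then $\omega_k=1/2$, and $|1-2\omega_l|$ is bounded away from zero for $l\ne k$. Consider the following equations in $(x,z,\nu)\in\mathbb R^{2r+1}$, with $l=1,\dots,r$:

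$$\nu(1-\omega_l)x_l=\omega_l[(I+A)z]_l,\qquad \nu(1-\omega_l)z_l=\omega_l[(I+\Theta)x]_l,\qquad x'(I+\Theta)x=1.$$

At $A=\Theta=0$, they are solved by $\nu=1$ with $x=z$ equal to the $k$th coordinate vector. The Jacobian at this point is block diagonal. For $l\ne k$, the block in $(x_l,z_l)$ has determinant $1-2\omega_l$. The block in $(x_k,z_k,\nu)$ has rows $\frac12(1,-1,1)$, $\frac12(-1,1,1)$ and $(2,0,0)$, and is nonsingular.

The inverse Jacobian is therefore uniformly bounded. The system is polynomial with bounded coefficients. The implicit function theorem gives a solution on a uniform neighborhood, with uniformly bounded derivatives.

Eliminating $z$ gives $\Lambda^{1/2}(I+A)\Lambda^{1/2}(I+\Theta)x=\nu^2\lambda_kx$. Take $x$ as column $k$ of $O$ and put $\nu_k=\nu$. For small $a_1$, each $\nu_k$ is close enough to one to give the stated inequalities. Eigenvectors for distinct eigenvalues are orthogonal with respect to $I+\Theta$.

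Finally, differentiating in $\Theta$ at the origin gives $dx_k=-\Theta_{kk}/2$ and $\lambda_k\,dx_l=\lambda_l(dx_l+\Theta_{lk})$ for $l\ne k$. These are the entries of column $k$ of $K\odot\Theta$. ∎

**Proof of Theorem 1.** The full panel and its halves correspond to $\Xi=I$, $I+S$ and $I-S$. Their PC factors come from the eigenvectors of $X\Xi X'$. Denote the resulting estimators by $\hat\delta_\Xi$. Put $A_\Xi=V'\Xi V-I$, which equals $0$, $A(s)$ and $-A(s)$, respectively. Choose $a_0\le\min(a_1,1/2)$ small. All bounds below are uniform in $s$, since they use only (A.2) and $\|\Xi\|\le2$ until the last step.

*Step 1: reduction to known loadings.* Let $\Pi$ project onto the orthogonal complement of the columns of $\Xi^{1/2}B^0$. Define

$$\mathcal E=T^{-1/2}E\Xi V(I+A_\Xi)^{-1}\Lambda^{-1/2},\qquad L=(T\lambda_r)^{-1/2}E\Xi^{1/2}\Pi.$$

Decomposing $X\Xi^{1/2}$ by $I-\Pi$ and $\Pi$ gives the exact identity

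$$\frac{X\Xi X'}{T\lambda_r}=Y+LL',\qquad Y=\lambda_r^{-1}(U+\mathcal E)\Lambda^{1/2}(I+A_\Xi)\Lambda^{1/2}(U+\mathcal E)'.$$

Put $P=Q'\mathcal E$, with row blocks $P_F,P_W,P_y$, and put $G=\mathcal E'\mathcal E$. By (A.2),

$$\|P\|+\|G\|+\|L\|^2+\|L'Q\|+\|L'\mathcal E\|=O_p(\rho). \tag{A.3}$$

We have $(U+\mathcal E)'(U+\mathcal E)=I+\Theta$, where $\Theta=P_F+P_F'+G$. By Lemma A.2, the columns of $\check U=(U+\mathcal E)O(A_\Xi,\Theta)$ are the leading unit eigenvectors of $Y$. The eigenvalues $\nu_k^2\lambda_k/\lambda_r$ are separated from each other and from zero by a positive constant. Also $\|L'\check U\|=O_p(\rho)$.

Let $\hat U_\Xi$ contain the leading unit eigenvectors of $X\Xi X'$. Lemma A.1, applied to the rescaled columns of $Q$, gives

$$Q'(\hat U_\Xi-\check U)=O_p(\rho^2).$$

For small $a_0$, all three versions of $\hat U_\Xi$ are close to $U$, so their signs agree with our convention.

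With orthonormal factors, the LS estimator depends on the factors only through their inner products with $W$ and $y$. The Gram matrix of $(\check U,T^{-1/2}W)$ has an $O_p(1)$ inverse by Assumption 3 and (A.3). Therefore

$$\hat\delta_\Xi=\phi(A_\Xi,P,G)+O_p(\rho^2),$$

where $\phi$ is the LS estimator based on $\sqrt T\check U$:

$$\phi(A,P,G)=\begin{pmatrix}O(A,\Theta)^{-1}&0\\0&I\end{pmatrix}\left[\frac{Z^{0\prime}Z^0}{T}+\begin{pmatrix}\Theta&P_W'\\P_W&0\end{pmatrix}\right]^{-1}\left[\frac{Z^{0\prime}y}{T}+\binom{P_y'}{0}\right].$$

*Step 2: expansion.* By Lemma A.2, the first two derivatives of $\phi$ are $O_p(1)$ on a fixed neighborhood of zero. Its derivative in $G$ at zero is $\kappa$. Denote its derivative in $P$ at zero by $\ell$. Since $O(A,0)$ is orthogonal, Taylor's theorem in $(P,G)$ gives

$$\hat\delta_\Xi=\binom{O(A_\Xi,0)'\tilde\gamma}{\tilde\beta}+\ell(P)+\kappa(G)+O_p(\rho\|A_\Xi\|+\rho^2). \tag{A.4}$$

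Dropping $(I+A_\Xi)^{-1}$ from $\mathcal E$ changes $P$ and $G$ by $O_p(\rho\|A_\Xi\|)$. We may thus replace them in (A.4) by

$$T^{-1/2}Q'E\Xi V\Lambda^{-1/2}\qquad\text{and}\qquad \Lambda^{-1/2}V'\Xi\bar\Sigma\Xi V\Lambda^{-1/2},$$

where $\bar\Sigma=T^{-1}E'E$.

*Step 3: the jackknife combination.* Combine the three versions of (A.4) with coefficients $2,-\frac12,-\frac12$. By (4), $O(\pm A(s),0)$ are $O_1$ and $O_2$. The leading terms therefore sum to $\tilde\delta+\binom{J(s)\tilde\gamma}{0}$. The linear parts of $O(A(s),0)$ and $O(-A(s),0)$ cancel, so $\|J(s)\|\lesssim\|A(s)\|^2$.

The terms linear in $\Xi$ sum to $\ell(T^{-1/2}Q'EV\Lambda^{-1/2})$. This does not depend on $s$ and is $O_p((T\lambda_r)^{-1/2})$ by (A.2).

The terms quadratic in $\Xi$ sum to

$$\kappa\big(\Lambda^{-1/2}V'(\bar\Sigma-S\bar\Sigma S)V\Lambda^{-1/2}\big).$$

The columns of $V$ and $SV$ are unit vectors determined by $B^0$ and $s$. Assumption 2(ii) and a union bound show that replacing $\bar\Sigma$ by $\Sigma_e$ costs

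$$O_p\Big(\lambda_r^{-1}\big\{\sqrt{\log(2|\mathcal S|)/T}+\log(2|\mathcal S|)/T\big\}\Big).$$

This is $O_p(\Delta_{\mathcal S})$ because $\log(2|\mathcal S|)\lesssim N$. This proves (5). Taking $\Xi=I$ alone gives the expansion of $\hat\delta$. ∎

**Proof of Theorem 2.** It suffices to treat one split. Condition on $B^0$. Since $\mathbb E s_is_j=-1/(N-1)$ for $i\ne j$,

$$\mathbb E\|A(s)\|_F^2\le2\sum_i\|v_i\|^4\lesssim N^{-\alpha_r}\lesssim T^{-1/2}.$$

Under (3), $\rho=o(T^{-1/4})$. The remainder in (5), with $\mathcal S$ the set of all splits, is therefore $o_p(T^{-1/2})$.

Next, $C(s)-C_{\rm off}=-\Lambda^{-1/2}V'S\Sigma_{\rm off}SV\Lambda^{-1/2}$. For a vector $s^\circ$ of independent fair signs,

$$\mathbb E\|V'S^\circ\Sigma_{\rm off}S^\circ V\|_F^2\le2\sum_{i\ne j}\sigma_{ij}^2\|v_i\|^2\|v_j\|^2\le2rM^2\max_j\|v_j\|^2\to0.$$

We can generate $s$ from $s^\circ$ by reversing $|\mathbf 1's^\circ|/2$ uniformly chosen majority signs. Each sign is reversed with probability at most $N^{-1/2}$, so $\mathbb E\|(S-S^\circ)V\|_F^2\to0$. As $\|\Sigma_{\rm off}\|\le2M$, it follows that $C(s)-C_{\rm off}=o_p(\lambda_r^{-1})=o_p(T^{-1/2})$. ∎

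**Proof of Theorem 3.** Put $\eta=\sqrt{d_1d_2}/(d_1-d_2)$. Consider a set of series on which the $\zeta_i$ have mean $x$. The eigenvector matrix of its Gram matrix $\sum b_i^*b_i^{*\prime}$ is the rotation through the angle

$$\vartheta(x)=\tfrac12\arctan(2\eta x)=\eta x+O(|x|^3).$$

Let $\bar\zeta$ be the full-panel mean and $x_s=s'\zeta/N$. The means in the two halves are $\bar\zeta\pm x_s$. Thus $H$ is the rotation through $\vartheta(\bar\zeta)$, and $H\xrightarrow{p}I_2$. The matrices $O_1,O_2$ are rotations through

$$\vartheta(\bar\zeta\pm x_s)-\vartheta(\bar\zeta)=\pm\eta x_s+O(|x_s|^3+|\bar\zeta|^3).$$

It follows that

$$J(s)=\tfrac12\eta^2x_s^2I_2+O(|x_s|^3+|\bar\zeta|^3).$$

The matrix $\sum_is_ib_i^*b_i^{*\prime}$ has zero diagonal and off-diagonal entry $\sqrt{d_1d_2}Nx_s$. Hence $\|A(s)\|\lesssim|x_s|$. Also $C(s)=0$, $\rho=O(N^{-1})$, and $\Delta_{\mathcal S}=O(N^{-3/2})$ for the set of all splits.

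For $k\le4$, the moments of sums of random signs give $\sum_s\pi(s)|x_s|^k=O_p(N^{-k/2})$. In particular, the splits with $\|A(s)\|>a_0$ have $\pi$-mass $O_p(N^{-2})$, and their contribution to $\Omega$ is $O_p(N^{-1})$. Their contribution to the estimator is also negligible, because $\|\hat\gamma_{jk}(s)\|\le3\|y\|/\sqrt T$ for every $s$.

Averaging (5) over the other splits gives

$$\hat\gamma_\pi=\tilde\gamma+\frac{\eta^2\Omega}{2N}\tilde\gamma+O_p(N^{-3/2}).$$

Since $\tilde\gamma-\gamma^0=T^{-1}H'F^{*\prime}\epsilon$ and $\tilde\gamma\xrightarrow{p}\gamma^*$, the stated expansion follows.

We have $\mathbb E\Omega=1$, and $\mathbb E\Omega^2\le3$ by Jensen's inequality. The Paley–Zygmund inequality gives $\mathbb P(\Omega\ge1/2)\ge1/12$. The chi-squared limits follow from the central limit theorem conditional on the splits, since $N^{-1}s^{(j)\prime}s^{(k)}\xrightarrow{p}0$ for distinct independent uniform splits. ∎

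## B Proofs of results in Section 4

**Lemma B.1.** *Let Assumptions 1–3 hold and $\rho\to0$. Then:*

*(i) $\|\hat V\hat V'-VV'\|=O_p(\rho)$ and $\max_s\big|\|\hat A(s)\|-\|A(s)\|\big|=O_p(\rho)$.*

*(ii) If also $N/T\to0$, then uniformly over $s,u\in\mathcal B$,*

$$\|\hat\Gamma(s)-\hat\Gamma(u)\|=\|\Gamma(s)-\Gamma(u)\|+o_p(1).$$

*Proof.* (i) Put $\hat U=T^{-1/2}\hat F$. Weyl's inequality for singular values and (A.2) give $\hat\lambda_r/\lambda_r\xrightarrow{p}1$. From $\hat U=T^{-1/2}X\hat V\hat\Lambda^{-1/2}$,

$$\|(I-UU')\hat U\|\le\|E\|/(T\hat\lambda_r)^{1/2}=O_p(\rho^{1/2}).$$

From $\hat V=T^{-1/2}X'\hat U\hat\Lambda^{-1/2}$,

$$\|(I-VV')\hat V\|\le\frac{\|E'U\|+\|E\|\,\|(I-UU')\hat U\|}{(T\hat\lambda_r)^{1/2}}=O_p(\rho).$$

The left side equals $\|\hat V\hat V'-VV'\|$, because both projections have rank $r$. The second claim follows from $\|A(s)\|=\|VV'SVV'\|$ and its analogue for $\hat A(s)$.

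(ii) Since $\hat E=X(I-\hat V\hat V')$, the columns of $\hat E-E(I-\hat V\hat V')$ lie in the span of $U$. Its norm is thus at most $\|U'\hat E\|+\|U'E\|$. We have $\hat U'\hat E=0$ and $\|\hat E\|\le\|E\|=O_p(\sqrt T)$. Hence $\|U'\hat E\|=O_p(\sqrt{\rho T})$, while $\|U'E\|=O_p(\sqrt N)$. Both are $o_p(\sqrt T)$.

Moreover, $(I-\hat V\hat V')S\hat V=S\hat V-\hat V\hat A(s)$. By (A.1) and part (i), uniformly over $\mathcal B$,

$$\hat\Gamma(s)=\hat V'S\Sigma_eS\hat V+o_p(1)=(V'\hat V)'\Gamma(s)(V'\hat V)+o_p(1).$$

The singular values of $V'\hat V$ tend to one in probability, and $\|\Gamma(s)\|\le M$. This proves the claim. ∎

**Proof of Theorem 4.** The Hobby–Rice theorem states that, for any $q$ integrable real functions on an interval, there is a $\pm1$-valued step function with at most $q$ sign changes that is orthogonal to all of them.

Apply it on $[0,N]$ to the functions whose values on $(i-1,i]$ are the distinct entries of $v_iv_i'$. Let $s_i^\circ$ be the value of the step function immediately to the left of $i$. The split $s^\circ$ has at most $q$ sign changes. The step function differs from $s_i^\circ$ on at most $q$ of the unit intervals, apart from their endpoints. Therefore

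$$\|A(s^\circ)\|\le2q\max_i\|v_i\|^2\lesssim\rho.$$

Lemma B.1(i) and the definition of $\hat s$ give $\|A(\hat s)\|=O_p(\rho)$. Hence $J(\hat s)$ and $\rho\|A(\hat s)\|$ are $O_p(\rho^2)$.

If $s$ has at most $m$ sign changes, at most $ml$ indices $i$ satisfy $s_i\ne s_{i+l}$. Also $\sum_i\|v_i\|\|v_{i+l}\|\le r$. Thus

$$\|C(s)\|\le\frac4{\lambda_r}\sum_{l\ge1}\tau_l\sum_{i:\,s_i\ne s_{i+l}}\|v_i\|\|v_{i+l}\|\lesssim N^{-2\alpha_r}\sum_{l\ge1}\tau_l\min\{ml,N^{\alpha_r}\}. \tag{B.1}$$

The set $\mathcal S$ of such splits has $\log(2|\mathcal S|)\lesssim m\log N$. So $\Delta_{\mathcal S}\lesssim\Delta$ whenever $m\lesssim\log N$. Theorem 1 with $m=q$ now gives (7).

Under the stated rate conditions, $\sqrt T\Delta\to0$. In case (a), the bound (B.1) is $o(N^{-\alpha_r})$ by dominated convergence. In case (b), it is $O(N^{-2\alpha_r})$. In both cases it is $o(T^{-1/2})$, and Assumption 3 gives the limit.

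For the bisection algorithm, each round adds at most $q$ boundaries, and there are at most $\lceil\log_2N\rceil$ rounds. Only the final rounding disturbs the balance equations. Its output therefore satisfies $\|\hat A(s)\|\le q\max_i\|\hat v_i\|^2$. This is $O_p(\rho)$, because $\|\hat v_i\|\le\|v_i\|+\|\hat V\hat V'-VV'\|$. The preceding argument applies with $m=q\lceil\log_2N\rceil$. Dominated convergence still covers case (a), and the bound in case (b) gains a factor $\log N$. ∎

**Proof of Proposition 1.** Apply the identity in Step 1 of the proof of Theorem 1, with $\Xi=I$, to a panel of $n\in\{N,N/2\}$ series. Here

$$\mathcal E=\frac{E\mathbf 1}{n\sqrt T},\qquad L=\frac{E(I-\mathbf 1\mathbf 1'/n)}{\sqrt{nT}}.$$

By normality, $L$ is independent of $(Q,\mathcal E)$. Conditional second moments give $\|L'(Q,\mathcal E)\|=O_p(T^{-1/2})$. Lemma A.1 therefore applies with $\varrho=O_p(T^{-1/2})$.

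Also $Q'\mathcal E=O_p((nT)^{-1/2})$ and $\mathcal E'\mathcal E=n^{-1}+O_p(n^{-1}T^{-1/2})$. The LS estimator from this panel is thus

$$\frac{(U+\mathcal E)'y}{\sqrt T\,\|U+\mathcal E\|}+O_p(T^{-1})=\tilde\gamma(1+1/n)^{-1/2}+o_p(T^{-1/2}).$$

Finally, $2(1+1/N)^{-1/2}-(1+2/N)^{-1/2}=1-\frac3{4N^2}+O(N^{-3})$. ∎

**Proof of Theorem 5.** The rate conditions imply (3), $N/T\to0$ and $\rho=o(a_T)$. Call a split *grouped* if it is constant on each group. By Assumption 5, uniformly over grouped $u$ and all $s$,

$$\Gamma(u\odot s)-\Gamma(s)=\sum_{i,j}(u_iu_j-1)s_is_j\sigma_{ij}v_iv_j'=o_p(1). \tag{B.2}$$

We first show that, with probability tending to one,

$$\text{for every }s\text{ there is a grouped }u\text{ with }u\in\mathcal B\text{ and }u\odot s\in\mathcal B. \tag{B.3}$$

Assign each group a value $x_g\in[-1,1]$, subject to the $2q$ linear equations

$$\sum_gx_g\sum_{i\in g}v_iv_i'=0,\qquad \sum_gx_g\sum_{i\in g}s_iv_iv_i'=0.$$

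Start from $x=0$. While more than $2q$ values lie in $(-1,1)$, move those values along a nonzero solution of the homogeneous equations until one reaches $\pm1$. Then round the remaining values to the nearest sign. This gives a grouped $u$ with

$$\max\{\|A(u)\|,\|A(u\odot s)\|\}\le2q\max_g\sum_{i\in g}\|v_i\|^2=o_p(a_T).$$

The bound does not depend on $s$, so Lemma B.1(i) proves (B.3).

In particular, $\mathcal B$ contains a grouped split $s^\circ$. By (B.2) and Lemma B.1(ii), $D(s^\circ)=o_p(1)$. Hence $D(\check s)=o_p(1)$.

Now choose $u$ as in (B.3) for $s=\check s$, and write

$$\Gamma(\mathbf 1)-\Gamma(\check s)=\{\Gamma(\mathbf 1)-\Gamma(u)\}+\{\Gamma(u)-\Gamma(u\odot\check s)\}+\{\Gamma(u\odot\check s)-\Gamma(\check s)\}.$$

The first and third terms are $o_p(1)$ by (B.2). The second has norm at most $D(\check s)+o_p(1)$ by Lemma B.1(ii). By (8), $C(\check s)=o_p(\lambda_r^{-1})=o_p(T^{-1/2})$.

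Also $\|A(\check s)\|=O_p(a_T)=o_p(T^{-1/4})$. Theorem 1, applied to the set of all splits, gives $\hat\delta_{jk}(\check s)=\tilde\delta+o_p(T^{-1/2})$.

For the last assertion, arrange the series so that Assumption 4 holds. Form consecutive groups, closing each as soon as $\sum_{i\in g}\|v_i\|^2\ge T^{-1/3}$. Since $\max_i\|v_i\|^2\lesssim T^{-1/2}$, every group sum is $O(T^{-1/3})=o(a_T)$. There are $O(T^{1/3})$ boundaries. Counting as in (B.1), the between-group sum in Assumption 5 is at most a constant times $\sum_l\tau_l\min\{lT^{-1/6},1\}$, which tends to zero. ∎

**Proof of Corollary 1.** With equal loadings, $V=\pm\mathbf 1/\sqrt N$. Every equal split has $A(s)=0$ and $J(s)=0$, and

$$C(s)=\Big(1-\frac{s'\Sigma_es}{\mathbf 1'\Sigma_e\mathbf 1}\Big)C_0.$$

Theorem 1, applied to the set of all splits, gives the expansion. For the graph model, $\mathbf 1'\Sigma_e\mathbf 1=N(1+\theta)$. Since $s$ is orthogonal to $\mathbf 1$, we have $s'\Sigma_es\le N\{1+\theta(1-g_0)\}$. The lower bound follows. ∎
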